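\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\hx}{\mathrm{HXPath}_{\mathrm D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Gk}{\mathbf{G}_{\mathrm{key}}}
\newcommand{\LK}{\mathbf{LK}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\dia}[1]{\langle\mathsf{#1}\rangle}
\newcommand{\bx}[1]{[\mathsf{#1}]}
\newcommand{\cmpr}{\mathrel{\blacktriangle}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tm}{\operatorname{tm}}
\newcommand{\ST}{\operatorname{ST}}
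\newcommand{\Halve}{\mathrm{Halve}}
\newcommand{\Double}{\mathrm{Double}}
\newcommand{\Move}{\mathrm{Move}}
\newcommand{\First}{\mathrm{First}}
\newcommand{\Last}{\mathrm{Last}}

\title{One More Variable Saves a Tower:\\ Proof Size in Data-Aware Modal Logics with Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Areces, Cassano, Dutto and Fervari introduced a sequent calculus $\G$ for hybrid XPath with data. We ask how much is lost by reasoning inside such a calculus, with unrestricted cut, rather than in first-order logic. Once a data comparison is declared to be a key, the loss is non-elementary. There are sequents of size $O(n)$ with first-order proofs of size $2^{O(n)}$ whose proofs in $\G$ with the key axiom have size at least a tower of height $n-O(1)$. No extension by finitely many first-order definable connectives and first-order derivable rule schemas removes the loss.

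The cause is the number of bound variables in cut formulas. For every $\ell\geq 3$, Gentzen's $\LK$ with $\ell+1$ bound variables has a non-elementary speed-up over $\LK$ with $\ell$ bound variables, on three-variable end-sequents and with no limit on free variables. We also prove a dichotomy for rooted graph patterns used as connectives. If the core of the pattern has treewidth less than $\ell$, it shortens $\ell$-variable proofs by at most a constant factor. Otherwise, over finitely many suitable pure axioms, it shortens them non-elementarily.
\end{abstract}

\section{Introduction}

Query languages for graph databases combine navigation with comparisons of data values. Their navigational cores can be read as modal logics, and this offers two ways of reasoning about queries. One can translate them into first-order logic, or one can use a calculus whose formulas stay inside the query language.

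Hybrid logic has made the second way available for XPath. Areces and Fervari~\cite{AF} axiomatized the logic $\hx$, which has nominals and data comparisons, together with its extensions by pure axioms. Areces, Cassano, Dutto and Fervari~\cite{ACDF} then gave a complete sequent calculus $\G$ for it, in the tradition of labeled and hybrid proof theory~\cite{Negri,Brauner}. They propose this approach as a basis for the proof theory of a wider class of modal systems. In such calculi nominals serve as free variables, and a proof may use any number of them. Bound variables, however, are scarce: every formula of $\hx$ translates into first-order logic with three. This does not affect what can be proved, but it limits the lemmas that a proof can state.

Earlier work does not tell us the price of this limit. Statman~\cite{Statman} and Orevkov~\cite{Orevkov} showed that giving up cut altogether has non-elementary cost. The doubling argument behind such results needs few variables, and we shall see that it can be carried out in $\G$ with a key. Hrube\v{s}~\cite{Hrubes} and Je\v{r}\'abek~\cite{Jerabek} proved exponential lower bounds for modal calculi with cut but without nominals. Translations between labeled calculi and other modal formalisms are studied in~\cite{CLRT,Jungle}. Hirsch, Hodkinson and Maddux~\cite{HHM} proved that limiting \emph{all} variables, free and bound, gives a strict hierarchy of provability. We know of no earlier separation in proof size when only bound variables are limited.

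In this article we show that the price is non-elementary. Let $\Gk$ be $\G$ with the axiom that one comparison is a key, that is, that different nodes have different values. Let $\LK^\ell$ be the first-order sequent calculus, with cut, restricted to formulas with $\ell$ bound variables. By a \emph{tower speed-up} we mean a family of sequents of size $O(n)$ that have proofs of size $2^{O(n)}$ in one calculus and need size a tower of height $n-O(1)$ in the other.
\begin{enumerate}
\item First-order logic has a tower speed-up over $\Gk$ on sequents of $\hx$, with no frame axioms. The same holds for every extension of $\Gk$ by finitely many first-order definable connectives and first-order derivable rule schemas. In each case one graded modality is enough for the short proofs (Theorem~\ref{th:keys}).
\item Let $\ell\geq3$, and add to $\LK^\ell$ a graph pattern whose vertices are reachable from its root. The gain is at most a constant factor if the core of the pattern has treewidth less than $\ell$. Otherwise there is a tower speed-up over finitely many pure axioms (Theorem~\ref{th:dichotomy}).
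\item For every $\ell\geq3$, $\LK^{\ell+1}$ has a tower speed-up over $\LK^\ell$ on three-variable sequents, with no non-logical axioms (Corollary~\ref{cor:hierarchy}).
\item Over a fixed finite set of pure axioms, $\Gk$ has a tower speed-up over its comparison-free part, and even over $\LK^2$, on sequents that mention no data (Theorem~\ref{th:comparisons}).
\end{enumerate}

All the separations come from one construction. A sequent describes a chain of finite structures, of tower length, each mapping injectively into the next. The first contains a structure $A$, and the last is contained in a structure $B$ into which $A$ does not map. A calculus that can state a suitable invariant refutes this by a short induction, using the doubling argument (see also Solovay's shortening of cuts in~\cite{Pudlak}). The new part is the lower bound. If $A$ and $B$ cannot be told apart with $\ell$ variables, we define a notion of truth under which the chain consists of copies of $A$ at one end and copies of $B$ at the other. No formula can locate the change, and each fresh nominal at best halves the stretch in which it may lie.

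\paragraph{Outline.} Sec.~\ref{sec:xpath} recalls $\hx$ and $\G$. Sec.~\ref{sec:width} relates them to first-order calculi of bounded width. Sec.~\ref{sec:sequents} defines the hard sequents. Secs.~\ref{sec:short} and~\ref{sec:lower} prove the upper and lower bounds, and Sec.~\ref{sec:speedup} derives the four results. Sec.~\ref{sec:final} describes what remains open.

\section{Hybrid XPath with Data and Keys}\label{sec:xpath}

We follow~\cite{ACDF}. There are countably many propositions $p$ and nominals $i,j,k$, and finitely many modalities $\ms a$ and comparisons $\ms c$. We assume that the modalities needed in a construction are available.

\begin{definition}
The path and node expressions of $\hx$ are given by
\begin{align*}
\alpha,\beta &::= \ms a \mid i{:} \mid \varphi? \mid \alpha\beta,\\
\varphi,\psi &::= p \mid i \mid \bot \mid \varphi\to\psi \mid @_i\varphi \mid \dia a\varphi \mid \tup{\alpha=_{\ms c}\beta} \mid \tup{\alpha\neq_{\ms c}\beta}.
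\end{align*}
We use the usual Boolean abbreviations, and put $\epsilon:=\top?$, $\tup{i{:}}\varphi:=@_i\varphi$, $\tup{\psi?}\varphi:=\psi\wedge\varphi$, $\tup{\alpha\beta}\varphi:=\tup\alpha\tup\beta\varphi$, $[\alpha]\varphi:=\neg\tup\alpha\neg\varphi$ and $[\alpha=_{\ms c}\beta]:=\neg\tup{\alpha\neq_{\ms c}\beta}$. The symbol $\cmpr$ stands for $=_{\ms c}$ or $\neq_{\ms c}$.
\end{definition}

A \emph{model} is a Kripke model with a relation $R_{\ms a}$ for each modality, a node for each nominal, and an equivalence relation $\approx_{\ms c}$ for each comparison. The path $i{:}$ jumps to the node of $i$, the path $\varphi?$ tests $\varphi$, and $\alpha\beta$ is composition. The expression $@_i\varphi$ says that $\varphi$ holds at the node of $i$. The expression $\tup{\alpha=_{\ms c}\beta}$ holds at a node if some $\alpha$-successor and some $\beta$-successor are $\approx_{\ms c}$-related. The expression $\tup{\alpha\neq_{\ms c}\beta}$ holds if some such pair is not related.

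\begin{definition}
A \emph{sequent} $\Gamma\vdash\Delta$ consists of two finite sets of expressions of the form $@_i\varphi$ or $\tup{i{:}\cmpr j{:}}$. The calculus $\G$ has the modal rules
\[
\frac{@_i\dia a j,\ @_j\varphi,\ \Gamma\vdash\Delta}{@_i\dia a\varphi,\ \Gamma\vdash\Delta}\,(\dia a\mathrm L)
\qquad
\frac{@_i\dia a j,\ \Gamma\vdash\Delta,\ @_i\dia a\varphi,\ @_j\varphi}{@_i\dia a j,\ \Gamma\vdash\Delta,\ @_i\dia a\varphi}\,(\dia a\mathrm R)
\]
\[
\frac{@_i\tup\alpha j,\ @_i\tup\beta k,\ \tup{j{:}\cmpr k{:}},\ \Gamma\vdash\Delta}{@_i\tup{\alpha\cmpr\beta},\ \Gamma\vdash\Delta}\,(\tup\cmpr\mathrm L)
\]
\[
\frac{@_i\tup\alpha j,\ @_i\tup\beta k,\ \Gamma\vdash\Delta,\ @_i\tup{\alpha\cmpr\beta},\ \tup{j{:}\cmpr k{:}}}{@_i\tup\alpha j,\ @_i\tup\beta k,\ \Gamma\vdash\Delta,\ @_i\tup{\alpha\cmpr\beta}}\,(\tup\cmpr\mathrm R)
\]
where $j$ and $k$ are fresh and distinct in the left rules. Its other rules are:
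\begin{itemize}
\item identity axioms (Ax) for atomic expressions, the usual rules for $\bot$ and $\to$ under $@_i$, weakening, and (Cut);
\item ($@$L) and ($@$R), which reduce $@_j@_i\varphi$ to $@_i\varphi$;
\item (NEqL) and (NEqR), which treat $\tup{i{:}\neq_{\ms c}j{:}}$ as the negation of $\tup{i{:}=_{\ms c}j{:}}$;
\item (Nom), which read upwards adds $@_ij$ to the antecedent for a fresh $j$;
\item ($@$T), ($@$5), (S$_1$), (S$_2$), (S$_3$), (EqT) and (Eq5), which read upwards add a consequence of the laws of identity or equivalence. In particular, (S$_1$) adds $@_jp$ given $@_ij$ and $@_ip$.
\end{itemize}
\end{definition}

\begin{theorem}[Soundness and Completeness~\cite{ACDF}]\label{th:complete}
A sequent is provable in $\G$, with \textup{(Cut)}, iff it is valid in all models.
\end{theorem}

\begin{definition}
Fix a comparison $\ms{id}$. A model is \emph{keyed} if $\approx_{\ms{id}}$ is the identity. The calculus $\Gk$ extends $\G$ by the axiom
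\[
\tup{i{:}=_{\ms{id}}j{:}},\ \Gamma\vdash\Delta,\ @_ij. \tag{Key}
\]
A node expression is \emph{pure} if it contains no propositions. Throughout, $\Pi$ is a finite set of pure expressions without comparisons. An \emph{instance} of $\Pi$ is an expression $@_i\pi$, where $\pi$ comes from a member of $\Pi$ by substituting nominals for nominals. The calculus $\Gk+\Pi$ has the further axioms $\Gamma\vdash\Delta,\theta$ for all instances $\theta$.
\end{definition}

We shall also add graph patterns, as found in query languages such as GQL.

\begin{definition}\label{def:pattern}
A \emph{pattern} $Q$ consists of a finite directed graph with edges labeled by modalities, a root $v_0$ from which all vertices are reachable, and a set of pairs of vertices required to be distinct. As a node expression, $Q$ holds at $x$ if some homomorphism from the graph into the model sends $v_0$ to $x$ and separates these pairs.

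Given nominals $j_v$ for the vertices, let $E$ consist of $@_{j_v}\dia a j_{v'}$ for the edges $(v,\ms a,v')$. Let $F$ consist of $@_{j_v}j_{v'}$ for the pairs required to be distinct. Adding $Q$ to a calculus means adding
\[
\frac{E,\ \Gamma\vdash\Delta,\ F}{@_{j_{v_0}}Q,\ \Gamma\vdash\Delta}\,(Q\mathrm L)
\qquad\qquad
\frac{}{E,\ \Gamma\vdash\Delta,\ F,\ @_{j_{v_0}}Q}\,(Q\mathrm R)
\]
where in $(Q\mathrm L)$ the $j_v$ with $v\neq v_0$ are fresh and distinct.

A \emph{graph pattern} is a pattern with no distinctness requirements. Its \emph{core} is a smallest subpattern containing the root onto which it retracts. Treewidth refers to the underlying simple undirected graph. Finally, $C_k$ is the pattern with $\ms m$-edges from the root to $k$ pairwise distinct leaves. It is the graded modality ``at least $k$ $\ms m$-successors''.
\end{definition}

The \emph{size} of an expression, sequent or proof is its number of symbols, counting each nominal or variable as one. We put $\tow(0)=0$ and $\tow(h+1)=2^{\tow(h)}$. Constants in $O$ and $\Omega$ may depend on the calculus and on the fixed parameters of a construction, but not on $n$.

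\section{Calculi of Bounded Width}\label{sec:width}

We use first-order logic with equality, with a unary predicate for each proposition and a binary predicate $R_{\ms a}$ for each modality. The primitive connectives are $\bot$, $\to$ and $\exists$. A \emph{term} is a variable or a nominal. A \emph{sentence} has no free variables, but may contain nominals. Formulas are identified up to renaming of bound variables.

\begin{definition}
A formula has \emph{width} at most $\ell$ if each of its subformulas $\exists x\psi$ has fewer than $\ell$ free variables. Nominals do not count. We write $\rk\varphi$ for the quantifier rank of $\varphi$, and $\tm\varphi$ for the set of its nominals and free variables.
\end{definition}

A sentence has width at most $\ell$ exactly when it can be written with $\ell$ variables.

\begin{definition}
The calculus $\LK$ operates on pairs of finite sets of sentences. It has identity axioms for all sentences, the rules for $\bot$ and $\to$, weakening, cut, and
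\[
\frac{\psi[j/x],\ \Gamma\vdash\Delta}{\exists x\psi,\ \Gamma\vdash\Delta}\,(\exists\mathrm L),\ j\text{ fresh}
\qquad\qquad
\frac{\Gamma\vdash\Delta,\ \psi[i/x]}{\Gamma\vdash\Delta,\ \exists x\psi}\,(\exists\mathrm R).
\]
It also has the axioms $\Gamma\vdash\Delta,\theta$ where $\theta$ is $i=i$ or $i=j\to(\psi[i/x]\to\psi[j/x])$. A proof is in $\LK^\ell$ if all its sentences have width at most $\ell$.
\end{definition}

Let $\ST_x\varphi$ be the standard translation of $\varphi$ at the term $x$. Thus $\ST_x i$ is $x=i$, $\ST_x@_i\varphi$ is $\ST_i\varphi$, and $\ST_x\dia a\varphi$ is $\exists y(R_{\ms a}(x,y)\wedge\ST_y\varphi)$. For comparisons we put
\[
\ST_x\tup{\alpha=_{\ms c}\beta}:=\exists y\bigl(\ST_x(\tup\alpha y)\wedge\exists z(\ST_x(\tup\beta z)\wedge y=z)\bigr),
\]
treating $y$ and $z$ like nominals, and similarly for $\neq_{\ms c}$. In sequents, $@_i\varphi$ becomes $\ST_i\varphi$, and $\tup{i{:}\cmpr j{:}}$ becomes $i=j$ or its negation.

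The translation reads every comparison as the identity. This preserves proofs, and it is faithful on keyed models for expressions that use only $\ms{id}$, as our end-sequents do. We identify a sequent with its translation. The calculus $\LK^\ell+\Pi$ has the translated instances of $\Pi$ as axioms. In $\LK^\ell+\Pi+Q$, the pattern $Q$ is a new unary predicate governed by the translated rules of Definition~\ref{def:pattern}.

\begin{lemma}\label{lem:embed}
A proof of size $s$ in $\Gk+\Pi$ yields a proof of size $O(s)$ in $\LK^3+\Pi$. If it contains no comparisons, the result is in $\LK^2+\Pi$. The same holds with a pattern added on both sides.
\end{lemma}

\begin{proof}
The translation has linear size. In a quantified subformula, only two variables can be free: the one for the current node, and one for the end of a path in an enclosing comparison. Without comparisons the second is absent.

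Each inference is simulated by boundedly many inferences. Note that $\ST_i\dia a j$ is provably equivalent to $R_{\ms a}(i,j)$. Hence the left and right modal rules are one or two applications of $(\exists\mathrm L)$ and $(\exists\mathrm R)$, respectively, together with propositional steps and cuts with this equivalence. The rule (Nom) is a cut on $\exists x(i=x)$. The identity and equivalence rules are cuts with consequences of the equality axioms. The axiom (Key) becomes an identity axiom, and ($@$L) and ($@$R) leave the translation unchanged. The other rules are propositional or structural.
\end{proof}

\begin{lemma}\label{lem:unfold}
Let $\ell\geq2$, and let a sequent without $Q$ have a proof of size $s$ in $\LK^\ell+\Pi+Q$. It has a proof of size $O(s)$ in $\LK^\ell+\Pi$ in each of the following cases:
\begin{enumerate}
\item $Q$ has at most $\ell$ vertices;
\item $Q$ is a graph pattern whose core has treewidth less than $\ell$.
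\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, replace $Q(x)$ by its existential definition. This has width at most $\ell$, and the two rules become fixed derivations.

In the second case, take a tree decomposition of the core with bags of size at most $\ell$, rooted at a bag containing $v_0$. Quantifying each vertex other than $v_0$ at the highest bag containing it gives a definition $\theta(x)$ of the core of width at most $\ell$, built from atoms by $\wedge$ and $\exists$~\cite{DKV}. Replace $Q(x)$ by $\theta(x)$. Since the core is a subpattern, $(Q\mathrm R)$ becomes a fixed derivation.

For $(Q\mathrm L)$, assume that different inferences use different fresh nominals, and let $\rho$ be a retraction onto the core. Substitute $j_{\rho(v)}$ for each $j_v$ in the proof of the premiss. This does not increase its size, and it turns $E$ into the set of edges of the core. Boundedly many left rules now give the conclusion.
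\end{proof}

\begin{definition}
A \emph{finite first-order extension} of $\Gk$ adds finitely many node connectives and finitely many rule schemas. Each connective is defined by a first-order formula with one free variable, in which unary predicates stand for the arguments. Each schema, with its metavariables for node expressions read as unary predicates, is simulated under the translation by a fixed $\LK$ derivation.
\end{definition}

Converse modalities, the universal and difference modalities, until, and any finite collection of graded modalities or patterns are examples of such connectives.

\begin{lemma}\label{lem:extension}
For every finite first-order extension of $\Gk$ there is $\ell\geq3$ with the following property. A proof of size $s$ yields a proof in $\LK^\ell$ whose sentences have rank $O(s)$ and whose branches have length $O(s)$.
\end{lemma}

\begin{proof}
Let $\ell\geq3$ bound the widths of the defining formulas and of the fixed derivations. Substituting a formula of width at most $\ell$ with one free variable for a unary predicate preserves width at most $\ell$. It raises the rank by at most the rank of the substituted formula. So every translated expression has width at most $\ell$ and rank linear in its size. Each inference is replaced by boundedly many, as in Lemma~\ref{lem:embed}.
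\end{proof}

\section{The Hard Sequents}\label{sec:sequents}

We use eight modalities: $\ms m$ (member), $\ms s$ (source), $\ms t$ (target), $\ms l$ and $\ms r$ (left and right half), an auxiliary pointer $\ms u$, and $\ms f$ and $\ms g$ (forth and back). Let $\sigma$ be a finite, possibly empty, set of further modalities. Let $A$ and $B$ be finite non-empty $\sigma$-structures with disjoint universes, and let $n\geq2$.

The intended picture has chains of \emph{positions} at levels $0,\dots,n$. The chain at level $h$ has $\tow(h)$ steps. For $h<n$, the members of its $k$-th position are \emph{blocks}, each spanning $2^k$ steps of the chain at level $h+1$. In particular, the members of the first position are the single steps of the next chain. At level $n$, the members of each position form a $\sigma$-structure, and $\ms f$ maps each of these structures into the next.

\begin{definition}
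For paths $\alpha,\beta$ let
\[
\alpha\sqsubseteq\beta\ :=\ [\alpha=_{\ms{id}}\alpha]\wedge\bigl(\tup\alpha\top\to\tup{\alpha=_{\ms{id}}\beta}\bigr).
\]
In a keyed model this says that there is at most one $\alpha$-successor, and that any $\alpha$-successor is a $\beta$-successor. Put
\begin{align*}
\Halve&:=(\ms s\sqsubseteq\ms{ls})\wedge(\ms{lt}\sqsubseteq\ms{rs})\wedge(\ms{rt}\sqsubseteq\ms t)\wedge(\ms l\sqsubseteq\ms{um})\wedge(\ms r\sqsubseteq\ms{um}),\\
\Double&:=\dia t\top\wedge(\ms s\sqsubseteq\ms s)\wedge(\ms{tmu}\sqsubseteq\ms s)\wedge\bx{tm}\Halve,\\
\Move&:=\dia t\top\wedge(\ms t\sqsubseteq\ms t)\wedge(\ms{smu}\sqsubseteq\ms t)\wedge\bx{sm}\bigl(\dia{fg}\top\wedge(\ms{fg}\sqsubseteq\epsilon)\wedge(\ms f\sqsubseteq\ms{um})\bigr),\\
\Pi_\sigma&:=\{\,\dia{ma}j\to\dia m j,\ \ \dia{af}j\to\dia{fa}j\ \mid\ \ms a\in\sigma\,\}.
\end{align*}
\end{definition}

\begin{definition}\label{def:S}
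Take nominals $b_h$ and $e_h$ for the beginning and the end of level $h$, where $e_0$ is the same nominal as $b_0$. Take also a nominal $\bar v$ for each $v\in A\cup B$. The sequent $S_n(A,B)$ has an empty consequent. Its antecedent consists of:
\begin{enumerate}
\item $@_{e_h}\dia m(\dia s b_{h+1}\wedge\bx t e_{h+1})$ for $0\leq h<n$;
\item $@_{b_h}\bx m\Double$ for $0\leq h\leq n-2$, and $@_{b_{n-1}}\bx m\Move$;
\item the set $\First$, containing $@_{b_n}\dia m\bar v$ for $v\in A$, $@_{\bar v}\neg\bar w$ for distinct $v,w\in A$, and $@_{\bar v}\dia a\bar w$ for each edge $(v,\ms a,w)$ of $A$;
\item the set $\Last$, containing $@_{e_n}\bx m\bigvee_{v\in B}\bar v$, $@_{\bar v}\neg\bar w$ for distinct $v,w\in B$, and $@_{\bar v}\bx a\bigvee\{\bar w\mid(v,\ms a,w)\text{ is an edge of }B\}$ for $v\in B$ and $\ms a\in\sigma$.
\end{enumerate}
\end{definition}

For fixed $A$ and $B$ this sequent has size $O(n)$. From now on $N:=\tow(n)$.

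\begin{definition}\label{def:M}
For $D\in\{A,B\}$, the keyed model $\M(D)$ has three kinds of nodes:
\begin{itemize}
\item positions $(h,k)$, for $0\leq h\leq n$ and $0\leq k\leq\tow(h)$;
\item blocks $(h,k,c)$, for $0\leq h<n$, $0\leq k\leq\tow(h)$ and $0\leq c<2^{\tow(h)-k}$;
\item \emph{fiber points} $[k,v]$, for $0\leq k\leq N$ and $v\in D$.
\end{itemize}
Positions and blocks form the \emph{base}, which does not depend on $D$. The edges are the following, whenever both ends exist:
\[
\begin{array}{lll}
(h,k)\xrightarrow{\ms m}(h,k,c) & (h,k,c)\xrightarrow{\ms s}(h+1,c2^k) & (h,k,c)\xrightarrow{\ms t}(h+1,(c+1)2^k)\\[3pt]
(h,k,c)\xrightarrow{\ms u}(h,k-1) & (h,k,c)\xrightarrow{\ms l}(h,k-1,2c) & (h,k,c)\xrightarrow{\ms r}(h,k-1,2c+1)\\[3pt]
(n,k)\xrightarrow{\ms m}[k,v] & [k,v]\xrightarrow{\ms u}(n,k+1) & [k,v]\xrightarrow{\ms f}[k+1,v]\xrightarrow{\ms g}[k,v]
\end{array}
\]
together with $[k,v]\xrightarrow{\ms a}[k,w]$ for each edge $(v,\ms a,w)$ of $D$. Two more modalities are used only in Theorem~\ref{th:comparisons}: $\ms d$ has loops at $(h,0)$ for $h\leq n-2$, and $\ms e$ has a loop at $(n-1,0)$. All other modalities and all propositions are empty.

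Let $\gamma_0$ send $b_h$ to $(h,0)$ and $e_h$ to $(h,\tow(h))$. Let it send $\bar v$ to $[0,v]$ for $v\in A$ and to $[N,v]$ for $v\in B$, and every other term to $(0,0)$.
\end{definition}

\begin{lemma}\label{lem:models}
With nominals interpreted by $\gamma_0$, items 1 and 2 of Definition~\ref{def:S} hold in both models, $\First$ holds in $\M(A)$, and $\Last$ holds in $\M(B)$. All instances of $\Pi_\sigma$ hold in both models under every interpretation of the nominals.
\end{lemma}

\begin{proof}
The block $(h,\tow(h),0)$ witnesses item 1. The members of $(h,0)$ are the blocks $(h,0,c)$, with source $(h+1,c)$ and target $(h+1,c+1)$.

If $h\leq n-2$, every member of this target has the source as its only $\ms u$-successor. Its two halves are members of the source and divide its span in the middle. This gives $\Double$.

If $h=n-1$, every member $[c,v]$ of the source has the target as its only $\ms u$-successor. Its only $\ms f$-successor $[c+1,v]$ is a member of the target, and $\ms g$ leads from there only to $[c,v]$. This gives $\Move$. The remaining claims are immediate from the definition.
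\end{proof}

\section{Short Proofs}\label{sec:short}

In this section the calculus is $\Gk+\Pi_\sigma$, possibly with a pattern $Q$. We describe proofs of fixed sequents as arguments about named nodes. Naming a witness is an application of $(\dia a\mathrm L)$, $(\tup\cmpr\mathrm L)$ or $(Q\mathrm L)$. Every other step is propositional, a right rule, or a cut with an axiom or with a valid sequent of $\hx$, which is provable by Theorem~\ref{th:complete}.

For instance, the meaning of $\sqsubseteq$ is available in the form
\begin{equation}\label{eq:incl}
@_i(\alpha\sqsubseteq\beta),\ @_i\tup\alpha j\ \vdash\ @_i([\alpha]j\wedge\tup\beta j).
\end{equation}
Any named $\alpha$-successor of $i$ has the same key as $j$, so it is $j$ by (Key). Next, $(\tup\cmpr\mathrm L)$ names an $\alpha$-successor and a $\beta$-successor with the same key, and (Key) identifies both with $j$.

\begin{lemma}[Substitution]\label{lem:subst}
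Fix a proof, a proposition $p$, and an expression $\theta$ that is either $Q$ or a nominal-free expression of $\hx$. Let $\varphi$ be built from $\theta$ and $\bot$ by $\to$ and diamonds. Then the end-sequent with $\varphi$ substituted for $p$ has a proof of size polynomial in the size of $\varphi$.
\end{lemma}

\begin{proof}
Only (Ax) and (S$_1$) fail to be closed under this substitution. Both can be recovered from the sequent $@_ij,@_i\varphi\vdash@_j\varphi$, by ($@$T) and (Cut). We prove this sequent with linearly many inferences, by induction on $\varphi$.

The case $\bot$ is an axiom. The case $\theta$ has a fixed proof, by Theorem~\ref{th:complete} or by $(Q\mathrm L)$ and $(Q\mathrm R)$. For $\varphi_1\to\varphi_2$, apply the two implication rules. Then use the hypothesis once for $\varphi_1$, with $i$ and $j$ exchanged, and once for $\varphi_2$. For $\dia a\varphi_1$, name the witness $k$, derive $@_j\dia a k$, and apply $(\dia a\mathrm R)$. Then use ($@$T) and the hypothesis for $\varphi_1$ at $k$.
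\end{proof}

\begin{definition}
Put $\varphi^+:=\bx m(\dia s\varphi\to\dia t\varphi)$. An expression $\chi$ of the form allowed in Lemma~\ref{lem:subst} is an \emph{invariant} if the following sequents are provable:
\[
\text{(I1)}\ \ \First\vdash@_{b_n}\chi,\qquad
\text{(I2)}\ \ @_i\bx m\Move\vdash@_i\chi^+,\qquad
\text{(I3)}\ \ \Last,\ @_{e_n}\chi\vdash{}.
\]
Up to the names of nominals, these sequents do not depend on $n$.
\end{definition}

Thus $\varphi^+$ says that every member carries $\varphi$ from its source to its target.

\begin{lemma}[Doubling]\label{lem:double}
The following sequents are provable in $\Gk$:
\begin{enumerate}
\item $@_i\bx m\Double\vdash@_ip^{++}$;
\item $@_ip^+,\ @_i\dia m(\dia s j\wedge\bx t k),\ @_jp\vdash@_kp$.
\end{enumerate}
\end{lemma}

\begin{proof}
The second sequent is valid in all models. For the first we use~\eqref{eq:incl}. Let $y$ be a member of $i$ with a source $x$ at which $p^+$ holds. By $\Double$, $y$ has a target $x'$. We show $p^+$ at $x'$. Let $z$ be a member of $x'$ with a source $w_0$ at which $p$ holds. Then $\Halve$ holds at $z$.

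Every $\ms l$- or $\ms r$-successor of $z$ is a member of a $\ms u$-successor of $z$. By $\ms{tmu}\sqsubseteq\ms s$ and $\ms s\sqsubseteq\ms s$ at $y$, that $\ms u$-successor is $x$. So every half of $z$ satisfies $\dia s p\to\dia t p$.

By $\ms s\sqsubseteq\ms{ls}$, a left half of $z$ has source $w_0$. It therefore has a target $w_1$ satisfying $p$. By $\ms{lt}\sqsubseteq\ms{rs}$, a right half has source $w_1$, and therefore a target $w_2$ satisfying $p$. By $\ms{rt}\sqsubseteq\ms t$, the node $w_2$ is a target of $z$.
\end{proof}

\begin{proposition}\label{prop:short}
If there is an invariant, then $S_n(A,B)$ has proofs of size $2^{O(n)}$.
\end{proposition}

\begin{proof}
Let $\chi_n$ be the invariant and $\chi_h:=\chi_{h+1}^+$. Each $\chi_h$ has size $2^{O(n)}$. From the antecedent we first derive $@_{b_h}\chi_h$ for all $h\leq n$. For $h=n$ use (I1), and for $h=n-1$ use (I2). For $h\leq n-2$ use Lemma~\ref{lem:double}(1) with $\chi_{h+2}$ for $p$.

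Since $e_0$ is $b_0$, we have $@_{e_0}\chi_0$. Lemma~\ref{lem:double}(2) with $\chi_{h+1}$ for $p$ leads from $@_{e_h}\chi_h$ and $@_{b_{h+1}}\chi_{h+1}$ to $@_{e_{h+1}}\chi_{h+1}$. So we reach $@_{e_n}\chi_n$, and (I3) finishes the proof. We have cut together $O(n)$ substitution instances of fixed proofs, and Lemma~\ref{lem:subst} bounds their size.
\end{proof}

\begin{lemma}\label{lem:invariants}
The following are invariants.
\begin{enumerate}
\item $C_{\ell+1}$, if $\sigma=\emptyset$, $|A|=\ell+1$ and $|B|=\ell$.
\item $\dia m(Q\wedge\dia o\top)$, if $Q$ is a graph pattern with labels in $\sigma$, $\ms o\in\sigma$, and $Q\wedge\dia o\top$ holds somewhere in $A$ and nowhere in $B$.
\item $\dia m\tup{\ms{aaa}=_{\ms{id}}\epsilon}$, if $\sigma=\{\ms a\}$, $A$ has a closed walk of length three, and $B$ has none.
\end{enumerate}
In the first two cases the pattern is added to the calculus.
\end{lemma}

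\begin{proof}
In each case the invariant at a node $x$ asserts that a fixed finite configuration exists. The configuration is reached from members of $x$ along $\sigma$-edges. The left rules name its nodes, with (Key) closing the walk in case 3. Conversely, the right rules derive the invariant from a named configuration.

(I1) The set $\First$ names such a configuration at $b_n$.

(I2) Let $y$ satisfy $\Move$, and let $x$ be a source of $y$ with a named configuration. By the first axioms of $\Pi_\sigma$, all its nodes are members of $x$. By $\Move$, $y$ has a unique target $x'$, and each member $z$ of $x$ has a unique $\ms f$-successor $z^*$. By $\ms f\sqsubseteq\ms{um}$ and $\ms{smu}\sqsubseteq\ms t$, the node $z^*$ is a member of $x'$. It has a $\ms g$-successor, and each of its $\ms g$-successors is $z$. Hence $z\mapsto z^*$ is injective. If $z_1\xrightarrow{\ms a}z_2$, then $z_2^*$ is an $\ms{af}$-successor of $z_1$. By $\Pi_\sigma$ it is an $\ms{fa}$-successor, so $z_1^*\xrightarrow{\ms a}z_2^*$. The image of the configuration therefore witnesses the invariant at $x'$.

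(I3) By $\Last$, each node of a configuration at $e_n$ is $\bar v$ for a unique $v\in B$, and each of its edges is an edge of $B$. All of the finitely many cases contradict the assumption on $B$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Fix $\ell\geq2$. Consider tuples $\vec v$ and $\vec w$ of the same length at most $\ell$, each taken from $A$ or from $B$. We write $\vec v\equiv_\ell\vec w$ if they satisfy, in their respective structures, the same nominal-free $\sigma$-formulas of width at most $\ell$. This relation passes to subtuples. Since the structures are finite, it also has the usual extension property~\cite{Libkin}: if the tuples are shorter than $\ell$, then for each $v$ there is $w$ with $\vec vv\equiv_\ell\vec ww$, and conversely.

In this section we assume $A\equiv_\ell B$, that is, that the empty tuples are equivalent. Then every element of either structure is equivalent to an element of the other.

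We combine $\M(A)$ and $\M(B)$ by restricting the assignments over which quantifiers range. Restrictions of this general kind are familiar from relativized semantics~\cite{HH}, and the shrinking distances are those of Ehrenfeucht--Fra\"iss\'e games on paths.

\begin{definition}
A \emph{point} is a node of $\M(A)$ or of $\M(B)$, the base being shared. A fiber point $[k,v]$ has \emph{index} $k$, \emph{value} $v$, and \emph{sort} $A$ or $B$ according to $v$. The \emph{distance} between two fiber points is the absolute difference of their indices. A set of points is \emph{$d$-separated} if any two fiber points of different sorts in it have distance greater than $2^d$.

For an assignment $\gamma$ of points to all terms, define $\gamma\Vdash\varphi$ as follows.
\begin{itemize}
\item An atom holds if all its points belong to one of the two models and it is true there.
\item The connectives $\bot$ and $\to$ are classical.
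\item $\gamma\Vdash\exists x\psi$ iff there is a point $\xi$ such that, for $\delta=\gamma[x\mapsto\xi]$, the set $\delta(\tm\psi)$ is $(\rk\psi)$-separated and $\delta\Vdash\psi$. We call such a point a \emph{witness}.
\end{itemize}
\end{definition}

Equality is the identity of points. A direct induction shows that $\gamma\Vdash\varphi$ depends only on the values of $\gamma$ on $\tm\varphi$, and that
\begin{equation}\label{eq:subst}
\gamma\Vdash\varphi[i/x]\quad\text{iff}\quad\gamma[x\mapsto\gamma(i)]\Vdash\varphi.
\end{equation}
For~\eqref{eq:subst}, note that corresponding subformulas have the same rank and that their terms denote the same sets of points.

\begin{definition}
Let $X$ be a finite set of terms and $d\geq0$. We write $\gamma\sim_{X,d}\gamma'$ if the following conditions hold.
\begin{enumerate}
\item Both $\gamma(X)$ and $\gamma'(X)$ are $d$-separated.
\item Each term of $X$ is sent by $\gamma$ and $\gamma'$ to the same base point, or to two fiber points of the same index.
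\item For each $d$-cluster $K$, either $\gamma$ and $\gamma'$ agree on $K$, or $K$ consists of at most $\ell$ variables and its two tuples of values are related by $\equiv_\ell$.
\end{enumerate}
Here we join two terms of $X$ when they denote fiber points at distance at most $2^d$. The \emph{$d$-clusters} are the connected components of the terms that denote fiber points. By condition 2 they are the same for $\gamma$ and $\gamma'$. By condition 1, each assignment gives a single sort to each cluster.
\end{definition}

If $Y\subseteq X$ and $d'\leq d$, then $\gamma\sim_{X,d}\gamma'$ implies $\gamma\sim_{Y,d'}\gamma'$, because each new cluster is contained in an old one.

\begin{lemma}[Invariance]\label{lem:invariance}
Let $\varphi$ have width at most $\ell$ and rank at most $d$, with $\tm\varphi\subseteq X$. If $\gamma\sim_{X,d}\gamma'$, then $\gamma\Vdash\varphi$ iff $\gamma'\Vdash\varphi$.
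\end{lemma}

\begin{proof}
The proof is by induction on $\varphi$. The Boolean cases are immediate.

\smallskip\noindent\textbf{Atoms.} Propositions are false everywhere. The truth of an atom involving a base point does not depend on the value or sort of a fiber point. An atom between fiber points at distance greater than $1$ is false. Terms at distance at most $1$ lie in one cluster. The truth of an atom between them is determined by their indices and the atomic type of their values, including equality. Condition 3 preserves this type.

\smallskip\noindent\textbf{Quantifier.} Let $\varphi=\exists x\psi$, $Y=\tm\varphi$ and $r=\rk\psi$. Then $\gamma\sim_{Y,r+1}\gamma'$, and $Y$ contains fewer than $\ell$ variables. Let $\xi$ be a witness for $\gamma$. If $x$ is not free in $\psi$, we take $\xi$ in the base. By symmetry and the inductive hypothesis, it suffices to find $\xi'$ with
\begin{equation}\label{eq:step}
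\gamma[x\mapsto\xi]\ \sim_{Y\cup\{x\},\,r}\ \gamma'[x\mapsto\xi'].
\end{equation}
If $\xi$ is in the base, take $\xi'=\xi$. Otherwise let $\xi=[k,v]$. Call a term of $Y$ \emph{near} if it denotes a fiber point at distance at most $2^r$ from $\xi$. If there is no near term, then $x$ forms a cluster by itself, and we again take $\xi'=\xi$.

Suppose that there are near terms. Any two of them are at distance at most $2^{r+1}$, so they all lie in a single $(r+1)$-cluster $K$ of $Y$. Since $\xi$ is a witness, it has the sort of $\gamma(K)$. If $\gamma$ and $\gamma'$ agree on $K$, take $\xi'=\xi$. If not, $K$ consists of fewer than $\ell$ variables, with tuples of values $\vec v\equiv_\ell\vec w$. Choose $w$ with $\vec vv\equiv_\ell\vec ww$, and take $\xi'=[k,w]$.

In both cases $\xi'$ has the sort of $\gamma'(K)$, which gives condition 1 for~\eqref{eq:step}. Condition 2 is clear. The $r$-cluster of $x$ is contained in $K\cup\{x\}$, and every other $r$-cluster is contained in an $(r+1)$-cluster of $Y$. This gives condition 3.
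\end{proof}

\begin{lemma}[Change of Sort]\label{lem:change}
Let $\exists x\psi$ have width at most $\ell$, and let the fiber point $\xi$ be a witness for it under $\gamma$. Suppose that no term of $\exists x\psi$ denotes a fiber point at distance at most $2^{\rk\psi}$ from $\xi$. Then there is a witness with the same index and the other sort.
\end{lemma}

\begin{proof}
Let $\xi=[k,v]$, and choose $w\equiv_\ell v$ in the other structure. For $X=\tm\psi\cup\{x\}$ and $d=\rk\psi$, the variable $x$ forms a cluster by itself. Hence $\gamma[x\mapsto[k,v]]\sim_{X,d}\gamma[x\mapsto[k,w]]$, and Lemma~\ref{lem:invariance} applies.
\end{proof}

\begin{lemma}[Agreement]\label{lem:agree}
Let $\varphi$ have width at most $\ell$, and let $D\in\{A,B\}$. If $\gamma(\tm\varphi)$ lies in $\M(D)$, then $\gamma\Vdash\varphi$ iff $\varphi$ is true in $\M(D)$ under $\gamma$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$, and only the case $\exists x\psi$ needs an argument. Every set of points of $\M(D)$ is separated, so an ordinary witness in $\M(D)$ is a witness in our sense. Conversely, let $\xi$ be a witness in our sense. We may assume that $x$ is free in $\psi$. If $\xi$ is not in $\M(D)$, then by separation its distance from every fiber point in $\gamma(\tm\varphi)$ exceeds $2^{\rk\psi}$. Lemma~\ref{lem:change} replaces it by a witness in $\M(D)$, to which the inductive hypothesis applies.
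\end{proof}

\begin{lemma}\label{lem:axioms}
Every instance of $\Pi_\sigma$ holds under every assignment. Every member of the antecedent of $S_n(A,B)$ that has width at most $\ell$ holds under $\gamma_0$. For $\ell\geq3$ this is the whole antecedent.
\end{lemma}

\begin{proof}
No member of the antecedent mentions nominals of both sorts, so the second claim follows from Lemmas~\ref{lem:models} and~\ref{lem:agree}. The same lemmas handle an instance of $\Pi_\sigma$, unless its two nominals denote fiber points of different sorts. In that case the hypothesis of the implication is false. Indeed, no $\ms m$-edge leaves a fiber point, and $\ms a$- and $\ms f$-edges join only fiber points of the same sort.
\end{proof}

So even a contradictory antecedent can hold under $\gamma_0$. We now show that a proof needs many steps, or very deep formulas, to expose the contradiction.

\begin{proposition}\label{prop:lower}
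Let $A\equiv_\ell B$. Suppose that all sentences of $\Gamma$ hold under $\gamma_0$, and that all instances of $\Pi$ hold under every assignment. Consider a proof of $\Gamma\vdash{}$ in $\LK^\ell+\Pi$ whose sentences have rank at most $q$, with at most $t$ applications of $(\exists\mathrm L)$ on each branch. Then
\[
q+t\ \geq\ \tow(n-1).
\]
In particular, every such proof has size at least $\tow(n-1)/2$.
\end{proposition}

\begin{proof}
Suppose $q+t<\tow(n-1)$. Since $N=2^{\tow(n-1)}$, we have $N/2^t>2^q$.

Say that $\gamma$ has \emph{gap} $L$ if, for some $a$, all nominals of sort $A$ have index at most $a$ and all nominals of sort $B$ have index at least $a+L$. If $L>2^q$, the points denoted by nominals form a $q$-separated set. Say that $\gamma$ \emph{refutes} a sequent if its whole antecedent holds under $\gamma$ and no member of its consequent does.

We climb from the root of the proof to a leaf. After passing $t'$ applications of $(\exists\mathrm L)$, we keep an assignment of gap $L=N/2^{t'}$ that refutes the current sequent. At the root, $\gamma_0$ will do.

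\begin{description}
\item[\textnormal{Propositional rules, weakening and cut.}] Every sentence has a truth value under $\gamma$, and the connectives are classical. So $\gamma$ refutes a premiss.

\item[\textnormal{$(\exists\mathrm R)$.}] If $\psi[i/x]$ held, then $\gamma(i)$ would be a witness for $\exists x\psi$, by~\eqref{eq:subst} and $q$-separation. So $\gamma$ refutes the premiss.

\item[\textnormal{$(\exists\mathrm L)$.}] Here $t'<t$, so $L/2>2^q$. Let $j$ be the fresh nominal and $\xi$ a witness for $\exists x\psi$, taken in the base if $x$ is not free in $\psi$. For any witness $\xi$, the assignment $\gamma[j\mapsto\xi]$ refutes the premiss, by~\eqref{eq:subst} and the freshness of $j$. It remains to secure gap $L/2$, which is trivial if $\xi$ is in the base.

Suppose that $\xi$ has index $k\leq a+L/2$. We claim that it can be chosen of sort $A$. If it has sort $B$, then its distance from the nominals of sort $A$ in $\psi$ exceeds $2^{\rk\psi}$, because it is a witness. Its distance from the nominals of sort $B$ is at least $L/2>2^q$. So Lemma~\ref{lem:change} gives a witness of sort $A$ and index $k$. Now all nominals of sort $A$ have index at most $a+L/2$, and those of sort $B$ have index at least $a+L$.

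If $k>a+L/2$, the symmetric argument gives a witness of sort $B$, and the gap lies between $a$ and $a+L/2$.
\end{description}

We arrive at a refuted axiom. But identity axioms and the axiom for $\bot$ cannot be refuted. The equality axioms hold by~\eqref{eq:subst}, and the instances of $\Pi$ hold by assumption. This is a contradiction. The last claim follows because the least possible $q$ and $t$ are both bounded by the size.
\end{proof}

\begin{remark}
The argument follows one branch and measures formulas only by their rank. The bound therefore also holds when proofs may reuse sequents and formulas may share subformulas.
\end{remark}

\section{Speed-up}\label{sec:speedup}

We begin with the calculus $\Gk$ itself, with no frame axioms.

\begin{theorem}[Keys]\label{th:keys}
For every $\ell\geq3$ there are sequents $S^\ell_n$ $(n\geq2)$ of $\hx$, of size $O(n)$ and valid in keyed models, with the following properties.
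\begin{enumerate}
\item They have proofs of size $2^{O(n)}$ in $\Gk+C_{\ell+1}$, and in $\LK$.
\item Their proofs have size at least $\tow(n-1)/2$ in $\LK^\ell$, and size $\Omega(\tow(n-1))$ in $\Gk$.
\end{enumerate}
Moreover, for every finite first-order extension of $\Gk$ there is $\ell$ such that the proofs of $S^\ell_n$ in that extension have size $\Omega(\tow(n-1))$.
\end{theorem}

\begin{proof}
Let $\sigma=\emptyset$, so that $\Pi_\sigma=\emptyset$. Let $A$ and $B$ be sets of sizes $\ell+1$ and $\ell$, and put $S^\ell_n=S_n(A,B)$. Item 1, and hence validity, follows from Lemma~\ref{lem:invariants}(1) and Proposition~\ref{prop:short}. Lemmas~\ref{lem:embed} and~\ref{lem:unfold}(1) turn these proofs into proofs in $\LK^{\ell+2}$.

A partial bijection between $A$ and $B$ with fewer than $\ell$ pairs can be extended to any element of either set. Thus $A\equiv_\ell B$. Item 2 follows from Lemma~\ref{lem:axioms}, Proposition~\ref{prop:lower} and Lemma~\ref{lem:embed}. For the last claim, take $\ell$ from Lemma~\ref{lem:extension} and use the bound on $q+t$.
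\end{proof}

For graph patterns we need suitable structures $A$ and $B$. The next lemma is essentially known. It uses the construction of Cai, F\"urer and Immerman~\cite{CFI}, in the forms given for cores in~\cite{ABD} and for graphs of large treewidth in~\cite{DR}. We include a proof for our rooted setting.

\begin{lemma}\label{lem:cfi}
Let $Q$ be a graph pattern whose core has treewidth at least $\ell\geq2$. Let $\sigma$ consist of its labels and a new modality $\ms o$. There are finite $\sigma$-structures $A\equiv_\ell B$ such that $Q\wedge\dia o\top$ holds somewhere in $A$ and nowhere in $B$.
\end{lemma}

\begin{proof}
Let $P$ be the core and $H$ its underlying graph, which is connected. Write $H(v)$ for the set of edges of $H$ at $v$. The elements of both structures are pairs $(v,\lambda)$ with $\lambda\colon H(v)\to\mathbb Z_2$. We require $\lambda$ to have sum $0$, except that in $B$ it has sum $1$ when $v$ is the root $v_0$.

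An edge $(v,\ms a,v')$ of $P$ with $v\neq v'$ gives an $\ms a$-edge from $(v,\lambda)$ to $(v',\lambda')$ whenever $\lambda$ and $\lambda'$ agree on $\{v,v'\}$. A loop of $P$ at $v$ gives a loop at each $(v,\lambda)$. Each element over $v_0$ has an $\ms o$-loop. We take disjoint copies of the two structures.

The retraction onto $P$, followed by $v\mapsto(v,0)$, shows that $Q\wedge\dia o\top$ holds in $A$ at $(v_0,0)$. Suppose that it holds somewhere in $B$. Then there is a homomorphism from $P$ to $B$ whose projection to $P$ fixes the root. Since $P$ is a core, this projection is an automorphism. Composing with its inverse gives a homomorphism $v\mapsto(v,\lambda_v)$. In the total sum of all the $\lambda_v$, each edge of $H$ contributes the same value twice, so the sum is $0$. By the definition of $B$ it is $1$, a contradiction.

For $A\equiv_\ell B$ we use a theorem of Seymour and Thomas~\cite{ST}. Since $H$ has treewidth at least $\ell$, one can assign to each set $W$ of at most $\ell$ vertices a component $\beta(W)$ of $H-W$, so that $W\subseteq W'$ implies $\beta(W')\subseteq\beta(W)$.

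Consider a set of at most $\ell$ elements of $A$, lying over the set of vertices $W$. Choose a walk in $H$ from $v_0$ to a vertex of $\beta(W)$, and let $z$ count modulo $2$ how often the walk uses each edge. For $v\in W$, the sum of $z$ over $H(v)$ is $1$ exactly when $v=v_0$, since the walk does not end at $v$. Hence
\[
(v,\lambda)\mapsto(v,\lambda+z|_{H(v)})
\]
is an isomorphism between the parts of $A$ and $B$ over $W$. Restrict it to the chosen elements.

The maps obtained in this way form a non-empty family of partial isomorphisms, closed under restriction. Suppose that such a map has fewer than $\ell$ pairs, and that we are given an element of $A$ or $B$ over a vertex $v$. Prolong the walk inside $\beta(W)$ until it ends in $\beta(W\cup\{v\})$. The added edges do not meet $W$, so the new isomorphism extends the given map, and it covers the new element. The family is therefore a back-and-forth system for $\ell$ pebbles, which gives $A\equiv_\ell B$~\cite{Libkin}.
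\end{proof}

\begin{theorem}[Dichotomy]\label{th:dichotomy}
Let $\ell\geq3$ and let $Q$ be a graph pattern.
\begin{enumerate}
\item Suppose that the core of $Q$ has treewidth less than $\ell$. Then, for every $\Pi$, a sequent without $Q$ that has a proof of size $s$ in $\LK^\ell+\Pi+Q$ has one of size $O(s)$ in $\LK^\ell+\Pi$.
\item Suppose that the core of $Q$ has treewidth at least $\ell$. Then there are a finite $\Pi$ and sequents of $\hx$ of size $O(n)$ with proofs of size $2^{O(n)}$ in $\Gk+\Pi+Q$, and hence in $\LK^\ell+\Pi+Q$, whose proofs in $\LK^\ell+\Pi$ have size at least $\tow(n-1)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 is Lemma~\ref{lem:unfold}(2). For item 2, take $\sigma$, $A$ and $B$ from Lemma~\ref{lem:cfi}, and choose the auxiliary modalities outside $\sigma$. Use $\Pi_\sigma$ and $S_n(A,B)$. The upper bound follows from Lemma~\ref{lem:invariants}(2), Proposition~\ref{prop:short} and Lemma~\ref{lem:embed}. The lower bound follows from Lemma~\ref{lem:axioms} and Proposition~\ref{prop:lower}.
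\end{proof}

\begin{corollary}[Hierarchy]\label{cor:hierarchy}
For every $\ell\geq3$ there are first-order sequents of width at most $3$ and size $O(n)$ that have proofs of size $2^{O(n)}$ in $\LK^{\ell+1}$, and whose proofs in $\LK^\ell$ have size at least $\tow(n-1)/2$.
\end{corollary}

\begin{proof}
Let $Q$ be the complete loopless directed graph on $\ell+1$ vertices, with one label. It is its own core and has treewidth $\ell$. Take the sequents of Theorem~\ref{th:dichotomy}(2). By Lemma~\ref{lem:unfold}(1) they have proofs of size $2^{O(n)}$ in $\LK^{\ell+1}+\Pi_\sigma$.

Add to the antecedent the translations of the members of $\Pi_\sigma$, universally quantified over the current node and the nominal. These are nominal-free sentences of width $3$. Each instance of $\Pi_\sigma$ follows from them in boundedly many steps, which gives the upper bound. They are true in $\M(A)$, so they hold under $\gamma_0$ by Lemma~\ref{lem:agree}. Proposition~\ref{prop:lower} with $\Pi=\emptyset$ gives the lower bound.
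\end{proof}

\begin{remark}
The formulas in these short proofs have logical depth $O(n)$. The standard bound for cut elimination in $\LK$~\cite{Pudlak} therefore gives proofs of size $\tow(O(n))$ in $\LK^3$. So the height of the tower in Corollary~\ref{cor:hierarchy} is correct up to a constant factor.
\end{remark}

The last result concerns the step from basic hybrid logic to $\hx$. Any model can be given a key, so a key adds no valid comparison-free sequents. It can nevertheless shorten their proofs.

\begin{theorem}[Comparisons]\label{th:comparisons}
There are a finite $\Pi$ and comparison-free sequents of size $O(n)$ that have proofs of size $2^{O(n)}$ in $\Gk+\Pi$, and whose proofs in $\LK^2+\Pi$ have size at least $\tow(n-1)/2$. In particular, their comparison-free proofs in $\Gk+\Pi$ have size $\Omega(\tow(n-1))$.
\end{theorem}

\begin{proof}
Let $\sigma=\{\ms a\}$. Let $A$ consist of two directed $3$-cycles, and let $B$ be a directed $6$-cycle. Neither has loops or $2$-cycles. In both, every vertex has a successor, a predecessor, and a distinct non-adjacent vertex. So the partial isomorphisms with at most two pairs form a back-and-forth system, and $A\equiv_2B$.

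Obtain $\Double(j)$ and $\Move(j)$ by replacing each $\alpha\sqsubseteq\beta$ with $\tup\alpha j\to([\alpha]j\wedge\tup\beta j)$. Let $\Pi$ consist of $\Pi_\sigma$ and the two pure expressions
\[
\dia d\top\to\bx m\Double(j),\qquad\qquad\dia e\top\to\bx m\Move(j).
\]
Take $S_n(A,B)$, and replace item 2 of Definition~\ref{def:S} by $@_{b_h}\dia d\top$ for $h\leq n-2$ and $@_{b_{n-1}}\dia e\top$. Neither the resulting sequent nor $\Pi$ contains comparisons.

For the upper bound, each removed expression follows from its replacement by a fixed proof. To establish a conjunct $\alpha\sqsubseteq\beta$ at a named node, we may assume that the node has an $\alpha$-successor, and name it $j$. The instance of the new axiom for this $j$ gives $[\alpha]j$ and $\tup\beta j$, and these imply $\alpha\sqsubseteq\beta$. The other conjuncts follow from any instance. Lemma~\ref{lem:invariants}(3) and Proposition~\ref{prop:short} now apply.

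For the lower bound we use Proposition~\ref{prop:lower} with $\ell=2$. The new antecedent holds under $\gamma_0$, by Lemma~\ref{lem:axioms} and the loops in Definition~\ref{def:M}. Consider an instance of a new axiom at a nominal $i$, under any assignment. If $i$ denotes a fiber point, the hypothesis of the implication is false. If $i$ denotes a base point, then both nominals of the instance denote points of one model $\M(D)$. The instance is true there by Lemma~\ref{lem:models} and~\eqref{eq:incl}, so it holds by Lemma~\ref{lem:agree}. The instances of $\Pi_\sigma$ hold by Lemma~\ref{lem:axioms}. The last claim follows from Lemma~\ref{lem:embed}.
\end{proof}

\section{Final Remarks}\label{sec:final}

Nominals give a modal calculus enough free variables to be complete, but they do not make up for missing bound variables in cut formulas. Over keyed models, every finite first-order extension of $\Gk$ is non-elementarily slower than first-order logic on some sequents of $\hx$. Theorems~\ref{th:dichotomy} and~\ref{th:comparisons} show the other side of this: a connective that occurs in no query can still be worth having in the calculus.

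Three cases are not covered. First, our lower bounds concern calculi with a key or with pure axioms, and we make no claim about $\G$ over all models. Second, the hard sequents in Theorem~\ref{th:keys} depend on the extension, so the theorem says nothing about infinite families of connectives of unbounded width, such as all graded modalities together. Third, the lower bound uses the fact that a first-order formula of rank $q$ can follow $\ms f$ for only about $2^q$ steps. It does not apply to the Kleene star. Whether a calculus for regular XPath with keys has a non-elementary gap to first-order logic remains open.

\end{document}
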